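# SqrtCompensation: how long two-step error compensation survives gradient noise

Claude

*Autonomous unpublished manuscript*

## Abstract

ErrorCompensatedX adapts error compensation to variance reduced algorithms by feeding back the last two compression errors. Its guarantees assume that these errors have a bounded second moment. We ask when this holds for compressors with a fixed range $[-R,R]$, such as one-bit quantization, under light-tailed gradient noise of variance $\sigma^2$. The answer is governed by one exponent, $\kappa=3R^2/\sigma^2-1/2$, which does not depend on the number of bits. In the limit of small momentum weight, the feedback turns light-tailed noise into heavy-tailed errors with moment threshold $\kappa-1$. On a quadratic loss, STORM and IGT with learning rate $\gamma$ follow their uncompressed runs for $\gamma^{-\tau}$ steps if $1<\tau<\kappa$, and blow up if $\tau>\max\{\kappa,1\}$. With the usual tuning of STORM, the average squared gradient jumps from $O(T^{-2/3})$ to $\Omega(T^{2/3})$ at exactly $\sigma^2=6R^2/7$. We then give a square-root feedback rule with the same memory, whose errors have tails of optimal order at every noise level.

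## 1 Introduction

Error compensation stores what a compressor discards and adds it to later messages (Seide et al., 2014; Stich et al., 2018). Tang et al. (2021) observed that when the gradient estimator is a moving average with weight $\alpha$, one past error does not cancel the error history. Their method, ErrorCompensatedX, uses two. The iterate then differs from an auxiliary error-free sequence by only $\gamma\alpha\delta_t$, where $\delta_t$ is the latest compression error.

This identity helps only while $\delta_t$ stays small, and their analysis assumes that it does. But $\delta_t$ is produced by a feedback loop. A compressor with a fixed range must sometimes saturate, and the loop may amplify the resulting error. This leads to our question: **how much gradient noise can two-step compensation tolerate, and for how long?** Our contributions are the following.

- We find the exact growth exponent and moment threshold of the error under pure noise. Both depend on the compressor and the noise only through $R/\sigma$ (Theorem 1).
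- We find the exact exponent of the time for which compressed STORM and IGT work on a quadratic loss, and prove that they blow up afterwards. Weakening the linear feedback raises the exponent but leaves it finite (Theorem 3).
- We propose SqrtCompensation and prove its error bound, uniformly in the horizon and in $\alpha$. No rule with the same range has tails of a lighter order (Theorem 2).

## 2 Related Works

**Variance Reduced Optimization.** STORM (Cutkosky and Orabona, 2019) and IGT (Arnold et al., 2019) correct the bias of momentum. This allows $\alpha$ to be much smaller than $\gamma L$, where $L$ is the curvature. The failure we prove occurs in that regime.

**Communication Efficient Optimization.** Fatkhullin et al. (2023) combine error feedback with momentum and with STORM. EControl (Gao et al., 2023) scales down the accumulated error before feeding it back, and its authors report instability on a toy example without this scaling. These analyses assume a contractive compressor or a uniformly bounded error. A compressor with a fixed range has neither property on unbounded inputs.

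**Saturated Feedback Loops.** With $\alpha=0$ and one bit, ErrorCompensatedX is the double-loop sigma-delta modulator of Candy (1985). The stability theory of such modulators treats constant or bounded inputs (Farrell and Feely, 1998; Yılmaz, 2002; Joy et al., 2026). In control, Wang et al. (2012) treat a saturated double integrator under disturbances with bounded integrals. Stoorvogel et al. (2007) and Ramponi et al. (2010) study bounded feedback under noise.

We borrow three ideas. Fuller (1969) showed that saturated linear feedback cannot globally stabilize three integrators, and this mechanism drives our blow-up. Our energy estimate follows the method of Lamperti (1960); Hairer (2009) found comparable noise-dependent tails in an oscillator model. The square-root rule comes from the parabolic switching curve of time-optimal control, and quadratic rules also appear in sigma-delta modulation (Güntürk and Thao, 2004). To our knowledge, the exponent $\kappa$ and the resulting thresholds are new.

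## 3 Algorithm Design

### 3.1 Background

We minimize $f(x)=\mathbb E F(x;\xi)$. We describe one worker, and all operations act coordinatewise. At step $t\ge1$ the worker computes $a_t$, where

- $a_t=\nabla F(x_t;\xi_t)$ for Momentum SGD,
- $a_t=\frac1\alpha\big(\nabla F(x_t;\xi_t)-(1-\alpha)\nabla F(x_{t-1};\xi_t)\big)$ for STORM,
- $a_t=\nabla F\big(x_t+\frac{1-\alpha}{\alpha}(x_t-x_{t-1});\xi_t\big)$ for IGT.

It sends a message $q_t$, and the model is updated by
$$v_t=(1-\alpha)v_{t-1}+\alpha q_t,\qquad x_{t+1}=x_t-\gamma v_t,\tag{1}$$
with $v_0=0$ and $x_0=x_1$. Without compression, $q_t=a_t$. With a compressor $\mathcal C$, we consider the rules
$$q_t=\mathcal C\big[a_t+e_{t-1}+\phi(p_{t-1})\big],\qquad e_t=e_{t-1}+a_t-q_t,\qquad p_t=(1-\alpha)p_{t-1}+e_t,\tag{2}$$
where $e_0=p_0=0$ and $\phi$ is given below.

| Rule | $\phi(p)$ |
|---|---|
| Single Compensation (applied to $a_t$) | $0$ |
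| ErrorCompensatedX | $(1-\alpha)p$ |
| Linear rule with parameter $\lambda\ge1$ | $(1/\lambda-\alpha)p$ |
| SqrtCompensation | $\frac14\operatorname{sgn}(p)\sqrt{R\lvert p\rvert}$ |

ErrorCompensatedX is the linear rule with $\lambda=1$, and for it $p_t$ is the compression error $\delta_t$. We use the version without a low-pass filter, as in the error bound of Tang et al. (2021). The factor $1/\lambda$ plays the role of the scaling in EControl.

Define $u_t=(1-\alpha)u_{t-1}+\alpha a_t$ and $\hat x_{t+1}=\hat x_t-\gamma u_t$, with $u_0=0$ and $\hat x_1=x_1$. Every rule satisfies
$$x_{t+1}-\hat x_{t+1}=\gamma\alpha p_t .\tag{3}$$
The task of compensation is therefore to keep $p_t$ small.

### 3.2 Proposed SqrtCompensation

This subsection gives intuition only. View $p_t$ as a position with velocity $w_t=p_t-p_{t-1}$. When $p_t$ is large, a linear rule pushes it toward zero with constant force $R$. The position oscillates, with energy $H\approx w^2/2+R|p|$.

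On average, the noise adds $\sigma^2/2$ to $H$ per step and the feedback removes $\lambda R^2$, whatever the amplitude. The fluctuations of $H$ have variance $\frac23\sigma^2H$ per step. Hence $H^\kappa$ is nearly a martingale, where
$$\kappa=\frac{3\lambda R^2}{\sigma^2}-\frac12 .\tag{4}$$
For $\kappa>1$, reaching energy $N$ thus takes about $N^\kappa$ steps. In STORM and IGT the messages also influence later gradients, which adds a drift $\frac23(\gamma L-\alpha)H$. This drift takes over at energy of order $1/(\gamma L)$.

A linear rule starts braking at a distance proportional to $|w|$, although stopping requires a distance proportional to $w^2$. The square root corrects this mismatch.

> **Algorithm 1: SqrtCompensation**
>
> Each of the $n$ workers keeps its own buffers $e$ and $p$, initially zero. For $t=1,\dots,T$:
> 1. Each worker computes $a_t$ and sends $q_t=\mathcal C\big[a_t+e+\frac14\operatorname{sgn}(p)\sqrt{R|p|}\,\big]$.
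> 2. Each worker sets $e\gets e+a_t-q_t$ and then $p\gets(1-\alpha)p+e$.
> 3. The server returns the average message, and the workers apply (1) to it.

Below, $c$ and $C$ denote positive constants that may change between occurrences. They, and the constants in $\lesssim$, do not depend on $\gamma$, $\alpha$ or $T$.

## 4 Theoretical Analysis

We first study the error by itself and then its effect on training. All proofs are in the supplementary material.

**Assumption 1.** The compressor, which may be randomized, takes values in $[-R,R]$. For some $K_0>0$, it satisfies $\mathcal C[z]=R\operatorname{sgn}(z)$ whenever $|z|\ge K_0R$.

This covers one-bit quantization at a fixed scale, clipping, and deterministic or stochastic rounding to a fixed symmetric grid.

**Assumption 2.** The $\xi_t$ are real, identically distributed, and independent of the past. They are sub-Gaussian, with mean zero, variance $\sigma^2$ and unbounded support.

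### 4.1 Size of the Compression Error

The first result concerns the limit $\alpha=0$, in which (2) still makes sense. Put $\bar\kappa=\max\{\kappa,1\}$.

**Theorem 1.** *Under Assumptions 1 and 2, run the linear rule with $\alpha=0$ and $a_t=\xi_t$.*

*(a) As $T\to\infty$, $\ \log\max_{t\le T}|p_t|\,/\log T\to1/\bar\kappa$ in probability.*

*(b) For $k>0$, the average $\frac1T\sum_{t\le T}\mathbb E|p_t|^k$ stays bounded if $k<\kappa-1$, and tends to infinity if $k>\kappa-1$.*

For ErrorCompensatedX, the averaged second moment is therefore bounded when $\sigma^2<6R^2/7$ and unbounded when $\sigma^2>6R^2/7$. The square-root rule has no such threshold.

**Theorem 2.** *Let Assumption 1 hold and let $\alpha\in[0,1]$.*

*(a) Suppose that, given the past, $a_t$ has mean in $[-R/2,R/2]$ and is $\varsigma$-sub-Gaussian about that mean. Then SqrtCompensation satisfies*
$$\sup_t\mathbb P(|p_t|\ge yR)\le Ce^{-c\sqrt y}\qquad(y>0),$$
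*where $c$ and $C$ depend only on $K_0$ and $\varsigma/R$. In particular, $\sup_t\mathbb Ep_t^2\le CR^2$.*

*(b) Let $a_t=\xi_t$ satisfy Assumption 2. Every way of choosing $q_t\in[-R,R]$ gives $\sup_t\mathbb P(|p_t|\ge yR)\ge e^{-C\sqrt y}$ for $1\le y\le(6\alpha)^{-2}$.*

### 4.2 Convergence for Different Gradient Estimators

#### 4.2.1 STORM and IGT

Take one worker, $f(x)=Lx^2/2$ and $\nabla F(x;\xi)=Lx+\xi$, and start at the minimizer $x_1=0$. Let $x_t^\circ$ be the uncompressed iterates driven by the same noise.

**Theorem 3.** *Under Assumptions 1 and 2, let $h=\gamma L\to0$. Let $T=h^{-\tau+o(1)}$ for a fixed $\tau>1$, and let $(\log T)^2/T\le\alpha\le h/5$. For STORM and IGT we have $\mathbb Ef'(x_t^\circ)^2\le4\alpha\sigma^2$. Moreover, the following hold with probability tending to one.*

*(a) If $\tau<\kappa$, the linear rule satisfies $\max_{t\le T}|f'(x_t)-f'(x_t^\circ)|\le\alpha R$.*

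*(b) If $\tau>\kappa$, the linear rule satisfies $\frac1T\sum_{t\le T}f'(x_t)^2\ge c\,(hR/\alpha)^2$.*

*(c) For every $\tau$, the maximum in (a) is $\lesssim\alpha\log T$ for Single Compensation and $\lesssim\alpha h\log^2T$ for SqrtCompensation.*

The usual tuning of STORM has $\tau=3$.

**Corollary 4.** *In the same setting, let $\gamma L\asymp T^{-1/3}$ and $\alpha\asymp T^{-2/3}$. For ErrorCompensatedX, the average $\frac1T\sum_{t\le T}f'(x_t)^2$ is*

- *$O(T^{-2/3})$ in probability if $\sigma^2<\frac67R^2$;*
- *at least $cT^{2/3}$ with probability tending to one if $\sigma^2>\frac67R^2$.*

*For Single Compensation and SqrtCompensation it is $O(T^{-2/3})$ in probability for every $\sigma$.*

The critical range is $R\approx1.08\sigma$. The natural one-bit scales $R=\sigma$ and $R=\mathbb E|\xi_t|$ both lie on the failing side.

#### 4.2.2 Momentum SGD

For general losses, Theorem 2 yields the compression term $\gamma^2\alpha^2$ of Tang et al. (2021) from hypotheses on the gradients, with no hypothesis on the errors.

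**Corollary 5.** *Let $f=\frac1n\sum_if_i$ be $L$-smooth on $\mathbb R^d$ and bounded below by $f^*$, with $\|\nabla f_i\|_\infty\le R/2$. Let the workers' gradient noises be independent, centered and $\varsigma$-sub-Gaussian in each coordinate. Under Assumption 1, if $\gamma L\le\alpha/4$, Momentum SGD with Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{4(f(x_1)-f^*)}{\gamma T}+\frac{4\gamma Ld\varsigma^2}{n}+CL^2\gamma^2\alpha^2dR^2,$$
*where $C$ depends only on $K_0$ and $\varsigma/R$.*

## 5 Conclusion and Remarks

With a fixed range, linear two-step compensation has a polynomial lifetime even on a quadratic, and the ratio of range to noise determines the exponent. A square root in the feedback keeps the identity (3) and gives error tails of the best possible order.

The critical cases $k=\kappa-1$ and $\tau=\kappa$ remain open. Theorem 3 concerns one worker and constant $\alpha$. The experiments of Tang et al. (2021) use a rescaled sign and a low-pass filter, and our results do not cover that configuration.

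---

# Supplementary

By rescaling, we take $R=1$ throughout.

## A Updating Rule

Let $w_t=p_t-p_{t-1}=e_t-\alpha p_{t-1}$ and $w_0=0$. From (2),
$$w_t=(1-\alpha)w_{t-1}+a_t-q_t .$$
Hence $u_t-v_t=\alpha w_t$, and summing gives (3).

The compression error, the input of $\mathcal C$ minus its output, is $\delta_t=e_t+\phi(p_{t-1})$. Assumption 1 gives
$$q_t=\operatorname{sgn}\delta_t\quad\text{whenever }|\delta_t|\ge K_0+1.\tag{5}$$

For the linear rule, put $P_t=\lambda\delta_t$, $K=\lambda(K_0+1)$ and $b_t=a_t-\xi_t-\alpha w_{t-1}$. Then
$$w_t=w_{t-1}+b_t+\xi_t-q_t,\qquad P_t=p_t+(\lambda-1)w_t,\qquad q_t=\operatorname{sgn}P_t\ \text{ if }|P_t|\ge K.\tag{6}$$
When $\lambda=1$ we have $\delta_t=p_t$. The input of $\mathcal C$ is then $a_t+(2-\alpha)\delta_{t-1}-(1-\alpha)\delta_{t-2}$, which is ErrorCompensatedX.

## B Energy Drift of the Linear Rule

Define $H_t=1+w_t^2/2+|p_t|$. Condition on the past at a stopping time, and relabel that time as $0$. Set
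$$s=\sqrt{2H_0},\qquad m=\lceil s\log^2s\rceil,\qquad \xi^*=\max_{1\le t\le m}|\xi_t|.$$
We call steps $1,\dots,m$ a *block*. In this section we assume
$$|b_t|\le s^{-0.41}(1+\xi^*)\qquad(1\le t\le m).\tag{7}$$
Asymptotic notation refers to $s\to\infty$, uniformly in the initial state and in $b$.

Let $\mathcal G$ be the event that $\big|\sum_{i<t\le j}\xi_t\big|\le\sqrt{j-i}\,\log s$ for all $0\le i<j\le m$. Then $\mathbb P(\mathcal G^c)\le2m^2e^{-c\log^2s}$. So $\mathcal G^c$ is negligible in the expectation of any quantity bounded by a polynomial in $s$ and $\xi^*$. On $\mathcal G$ we have $|b_t|\le s^{-0.4}$. A *crossing* is a sign change of $P$.

**Lemma 6.** *On $\mathcal G$, $H_t=(1+o(1))H_0$ throughout the block. There are $(1+o(1))m/(2s)$ crossings, each with $|w|=(1+o(1))s$. Moreover, $\sum_{t\le m}w_{t-1}^2=(\frac23+o(1))mH_0$, and $|p_t|\ge H_0/2$ for at least $m/2$ values of $t$.*

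*Proof.* We use induction over crossings. Let $i$ be time $0$ or a crossing, with $|H_i-H_0|\le s^{1.7}$ and, by symmetry, $P_i\ge0$. For $k\le3s$, as long as $q=1$ apart from $O(1)$ exceptional steps,
$$w_{i+k}=w_i-k+O(s^{0.6}),\qquad p_{i+k}=p_i+kw_i-k^2/2+O(s^{1.6}).$$
Also $P=p+O(s)$. Up to the next crossing, $H$ therefore changes by $O(s^{1.6})$.

It follows that $|P_t|\le s^{1.9}$ forces $|w_t|=(1+o(1))s$. Both $w_t-w_{t-1}$ and $P_t-P_{t-1}-w_t$ are $O(\log s)$. So $P$ traverses this band monotonically, with at most one value in $(-K,K)$. This justifies the bound on exceptional steps.

The parabola vanishes at $k=w_i+(1+o(1))s$. Hence a complete arc between crossings lasts $(2+o(1))s$ steps, and the two incomplete arcs last at most that long. There are $O(\log^2s)$ arcs, so the total change of $H$ is $O(s^{1.6}\log^2s)$. This closes the induction. The last two claims follow by averaging the displayed line and parabola over complete arcs. ∎

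The precise loss of energy depends on where the discrete trajectory lands at a crossing. Put
$$D_t=q_t(p_t-p_{t-1})-|p_t|+|p_{t-1}|.$$

**Lemma 7.** *On $\mathcal G$, $\sum_{t\le m}|D_t|=O(m)$. Moreover, $\mathbb E\sum_{t\le m}D_t=(\lambda-\frac12+o(1))m$.*

*Proof.* We have $|D_t|\le2|w_t|$. On $\mathcal G$ we also have $D_t=0$ when $|P_t|\ge3\lambda s$. Each passage through zero thus contributes $O(s)$, which gives the first claim.

Consider a downward crossing with $P_{t-1}\ge K$ and $P_t\le-K$. Before it, $p\ge P>0$ and $q=1$, so $D=0$. From time $t$ on, $q=-1$ and $D_j=2p_{j-1}^+-2p_j^+$. The passage contributes
$$2p_{t-1}=2P_{t-1}+2(\lambda-1)s+o(s).\tag{8}$$
We show that $P_{t-1}/s$ is asymptotically uniform on $[0,1]$.

Let $i$ be the stopping time at which $P$ enters the band $|P|\le s^{1.68}$ for a given (first, second, ...) time, say from above. On $\mathcal G$, $\omega:=-w_i=(1+o(1))s$. Define
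$$k=\lfloor P_i/\omega-s^{0.4}\rfloor\asymp s^{0.68},\qquad S=\sum_{j=1}^k(k+1-j)\xi_{i+j},\qquad A=P_i-\omega k-\tfrac{k(k+1)}2 .$$
On $\mathcal G$, induction on $j\le k$ gives $P_{i+j}=P_i-\omega j+O(s^{1.36})>K$. Summing (6) twice gives
$$P_{i+k}=A+S+O(s^{0.96})\asymp s^{1.4}.$$
The crossing time $t$ comes $O(s^{0.4})$ steps later. Each of these steps changes $P$ by $-(\omega+k)+O(s^{0.4})$. Hence
$$P_{t-1}\equiv A+S+O(s^{0.96})\pmod{\omega+k},\qquad 0\le P_{t-1}\le\omega+k+O(s^{0.4}).\tag{9}$$

Given the past at time $i$, the numbers $A,\omega,k$ are fixed. For small $y$ we have $|\mathbb Ee^{\mathrm iy\xi_1}|\le e^{-\sigma^2y^2/4}$. So for each fixed integer $l\ne0$,
$$\big|\mathbb E\,e^{2\pi\mathrm ilS/(\omega+k)}\big|\le e^{-ck^3/s^2}\le e^{-cs^{0.04}}\to0 .$$
By Weyl's criterion, the fractional part $\Theta$ of $(A+S)/(\omega+k)$ converges in law to the uniform distribution, uniformly in the conditioning.

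Outside an event of probability $o(1)$, $\mathcal G$ holds and $s^{-0.03}\le\Theta\le1-s^{-0.03}$. Then (9) gives $P_{t-1}=(\Theta+o(1))s$, $P_{t-1}\ge K$ and $P_t\le-K$. By (8), the expected contribution of the passage on $\mathcal G$ is $(2\lambda-1+o(1))s$.

By Lemma 6, a deterministic number $(1-o(1))m/(2s)$ of these passages are completed on $\mathcal G$. The remaining ones contribute $o(m)$. Summing proves the second claim. ∎

**Lemma 8.** *Let $\psi\in C^3[1,\infty)$ satisfy $\psi'>0$ and $|H\psi''(H)|+|H^2\psi'''(H)|\le C\psi'(H)$. Put $W=\sum_{t\le m}w_{t-1}b_t$. Then, uniformly over such $\psi$,*
$$\frac{\mathbb E\psi(H_m)-\psi(H_0)}{m\,\psi'(H_0)}=\frac{\sigma^2}{3}\Big(1-\kappa+\frac{H_0\psi''(H_0)}{\psi'(H_0)}\Big)+\mathbb E\Big[(1+o(1))\frac Wm;\mathcal G\Big]+o(1).\tag{10}$$

*Proof.* Squaring $w_t+q_t=w_{t-1}+b_t+\xi_t$ and summing gives $H_m-H_0=W+M+Q$, where
$$M=\sum_{t\le m}w_{t-1}\xi_t,\qquad Q=\sum_{t\le m}\Big(\tfrac12(b_t+\xi_t)^2-\tfrac12q_t^2-D_t\Big).$$
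On $\mathcal G$ we have $\sum q_t^2=m-o(m)$ and $Q=O(m\log^2s)$. Lemma 7 gives
$$\mathbb EQ=\big(\tfrac{\sigma^2}2-\lambda+o(1)\big)m=\big(\tfrac{\sigma^2}3(1-\kappa)+o(1)\big)m .$$
The sum $M$ is a martingale, so $\mathbb EM=0$. Lemma 6 gives $\mathbb EM^2=(\frac23+o(1))\sigma^2mH_0$. Burkholder's inequality gives $\mathbb E|M|^3\lesssim(mH_0\log^2s)^{3/2}=o(mH_0^2)$.

On $\mathcal G$, both $W$ and $M+Q$ are $o(H_0)$. The hypothesis on $\psi$ implies $\psi'(H)/\psi'(H_0)\le\max\{H/H_0,H_0/H\}^{C}$, and the same bound for the reciprocal. Hence $\mathcal G^c$ is negligible, and on $\mathcal G$,
$$\psi(H_m)=\psi(H_0+M+Q)+(1+o(1))\psi'(H_0)W .$$
Expand the first term to second order at $H_0$. The bounds above make the terms in $MQ$ and $Q^2$, and the cubic remainder, $o(m\psi'(H_0))$ in expectation. The other terms give (10). ∎

**Checkpoints.** Fix a large constant $H_*$. The start of the algorithm is a checkpoint. From a checkpoint with $H\ge H_*$, we reach the next one by running a block. Otherwise we take a single step. In both of our applications, $|b_t|\le1$ in single steps.

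For a large level $N\le T^{3/2}$, let $\rho$ be the first checkpoint with $H\ge N$ or $t\ge T$. Then $\rho\le2T$. We use three facts.

- **(F1)** Summing (6) over the current block gives $\max_{t\le\rho}H_t\lesssim N\log^4N\,(1+\max_{t\le2T}|\xi_t|)^2$.
- **(F2)** For fixed $r>0$, a single step raises $\mathbb EH^r$ by at most a constant.
- **(F3)** Let $\Phi(H)=\psi(\max\{H,H_*\})$. Over a block, the drift of $\Phi$ is at least that of $\psi$. A single step raises $\mathbb E\Phi$ by at least $c(\psi(H_*+1)-\psi(H_*))$, because $\Phi$ cannot decrease and $\xi_t$ has unbounded support.

## C Proof of Theorems

### C.1 Proof of Theorem 1

Here $b_t=0$. By Lemma 8, a block started at energy $H$ changes $\mathbb EH^r$ by
$$\big(\tfrac{\sigma^2}3(r-\kappa)+o(1)\big)\,r\,mH^{r-1}.\tag{11}$$

**(a)** For the upper bound, take $r\in(1,\kappa)$ if $\kappa>1$, and $r=1$ otherwise. By (11) and (F2), $\mathbb EH_\rho^r\lesssim T$. With $N=T^{1/r+\varepsilon}$, Markov's inequality gives $\mathbb P(H_\rho\ge N)\to0$. Then (F1) gives $\max_{t\le T}|p_t|\le T^{1/r+2\varepsilon}$ with probability tending to one.

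For the lower bound, take $r>\bar\kappa$, $\psi(H)=H^r$ and $N=T^{1/r-\varepsilon}$. By (11), (F3) and (F1),
$$\mathbb E\rho\lesssim\mathbb E\Phi(H_\rho)\le N^r(\log T)^C=o(T).$$
So with probability tending to one, $\rho\le T/2$ and $H_\rho\ge N$. By Lemma 6, $|p_t|$ then reaches $N/2$ in the next block with probability tending to one. Let $r\to\bar\kappa$ and $\varepsilon\to0$ in both bounds.

**(b)** Put $r=k+1$. By Lemma 6, the expected sum of $|p_t|^k$ over a block is of order $mH^{r-1}$.

If $r<\kappa$, sum (11) and (F2) up to the first checkpoint at or after $T$. Since $H^r\ge0$, this gives $\sum_{t\le T}\mathbb E|p_t|^k\lesssim T$.

If $r>\kappa$, choose $r'\in(\bar\kappa,r)$ and $N=T^{1/r'}$. The proof of (a) shows $\mathbb P(H_\rho\ge N)\to1$. Therefore
$$T^{r/r'}\lesssim\mathbb EH_\rho^r\lesssim T+\sum_{t\le2T}\mathbb E|p_t|^k .$$
Since $r>r'$, the averages tend to infinity. ∎

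### C.2 Proof of Theorem 2

**Lemma 9.** *Fix $t$ and $B\ge4(K_0+1)$. Put $\eta=1/400$ and $B_j=B+\eta(t-j)$. Suppose that*
$$\Big|\sum_{i<k\le j}a_k\Big|\le\tfrac34(j-i)+\tfrac12B_j\qquad(0\le i<j\le t).\tag{12}$$
*Then SqrtCompensation satisfies $|p_t|\le144B^2$.*

*Proof.* If $q=1$ on $(i,k]$, then (12) gives
$$e_k\le e_i+B_k/2-(k-i)/4.\tag{13}$$
If $q_i\ne1$, then (5) gives $e_i\le B/4-\phi(p_{i-1})$. We prove $|\phi(p_j)|\le3B_j$ by induction on $j\le t$. By symmetry it suffices to bound $\phi(p_j)$ from above.

For $k\le j$, let $i\le k$ be the last time with $q_i\ne1$, or $0$ if there is none. The induction hypothesis and (13) give
$$e_k\le B/4+3B_k+3\eta(k-i+1)+B_k/2-(k-i)/4\le4B_k .$$

Let $l\le j$ be the last time with $\phi(p_l)\le2B_l$. We may assume $l<j$. Take $k\in(l,j]$. If $q_i\ne1$ for some $i\in[l+2,k]$, the last such $i$ has $e_i\le B/4-2B_k$, so (13) gives $e_k\le-B_k$. Otherwise we apply (13) from time $l+1$. In both cases,
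$$e_k\le-B_k+\big(5.5B_l-(k-l-1)/4\big)^+ .$$
The positive parts sum to at most $5.5B_l+2(5.5B_l)^2\le62B_l^2$. Also $p_l\le64B_l^2$, and $p_k>0$ on $(l,j]$. Hence
$$p_j\le126B_l^2-\sum_{l<k\le j}B_k\le126B_j^2,$$
where the last step uses $B_{k-1}^2-B_k^2\le3\eta B_k$ and $378\eta<1$. Thus $\phi(p_j)\le3B_j$. Taking $j=t$ proves the lemma. ∎

**(a)** By the sub-Gaussian martingale inequality, (12) fails with probability at most
$$\sum_{j\le t}\sum_{k\ge1}2\exp\Big(-\frac{(k/4+B_j/2)^2}{2\varsigma^2k}\Big)\le\sum_{j\le t}\sum_{k\ge1}2\exp\Big(-\frac{k}{32\varsigma^2}-\frac{B_j}{8\varsigma^2}\Big)\le Ce^{-B/(8\varsigma^2)} .$$
Apply Lemma 9 with $B=\sqrt y/13$, and enlarge $C$ to cover small $y$.

**(b)** By symmetry assume $\pi_0=\mathbb P(\xi_1\ge2)>0$. Let $k=\lceil2\sqrt y\rceil$, so that $\alpha k\le1/2$. With probability $\pi_0^k$, the first $k$ inputs are all at least $2$. Then $e_j\ge j$ for $j\le k$, and
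$$p_k\ge\sum_{j\le k}(1-\alpha)^{k-j}j\ge k^2/4\ge y.\qquad∎$$

### C.3 Proof of Theorem 3

**Step 1: the closed loop.** Both estimators give $a_t=\frac L\alpha(x_t-(1-\alpha)x_{t-1})+\xi_t$. Put
$$\nu_t=(1-\alpha)\nu_{t-1}+\xi_t,\quad U_t=u_t/\alpha,\quad V_t=v_t/\alpha,\quad\theta=h-\alpha,\quad g_t=\theta U_t+\alpha\nu_t,$$
with $\nu_0=0$. Induction gives $u_t=Lx_t+\alpha\nu_t$. Since $w=U-V$, we obtain
$$V_t=(1-\alpha)V_{t-1}+q_t,\qquad U_t=U_{t-1}-hV_{t-1}+\nu_t-\nu_{t-1},\tag{14}$$
$$b_t=-\theta V_{t-1}-\alpha\nu_{t-1}=\theta w_{t-1}-g_{t-1}.\tag{15}$$
The uncompressed run has $w=0$, so $U^\circ_t=(1-h)U^\circ_{t-1}+\nu_t-\nu_{t-1}$. Subtracting and summing by parts gives
$$\frac L\alpha|x_t-x_t^\circ|=|U_t-U_t^\circ|=h\Big|\sum_{j<t}(1-h)^{t-1-j}w_j\Big|\le2h\max_{j<t}|p_j|.\tag{16}$$

The variables $\nu_j$, $\nu_j-\nu_i$ and $U_j^\circ$ are linear forms in the noise. Their coefficient vectors have norms at most
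$$\alpha^{-1/2},\qquad\sqrt{2\min\{j-i,1/\alpha\}},\qquad h^{-1/2}+\sqrt\alpha/h\le2h^{-1/2},$$
respectively. Since $Lx_t^\circ=\alpha(U_t^\circ-\nu_t)$ and $\alpha\le h/5$, this proves $\mathbb Ef'(x_t^\circ)^2\le4\alpha\sigma^2$.

Let $\ell=\log T$. By a union bound, the event
$$\mathcal E:\qquad|\nu_j-\nu_i|\le\ell\sqrt{\min\{j-i,1/\alpha\}},\qquad|U_j^\circ|\le\ell/\sqrt h\qquad(0\le i<j\le2T)$$
has probability tending to one.

**Step 2: the drift.** Consider a block, relabeled to start at $0$, with $H_0\le h^{-1.41}$ and
$$|U_0|\le2\ell/\sqrt h,\qquad\alpha|\nu_0|\le\ell\sqrt h.\tag{17}$$
Within it, $|V_t|\le s+m+2\ell/\sqrt h$. So (15) gives $|b_t|\lesssim hm(1+\xi^*)+\ell\sqrt h$. Since $h\lesssim s^{-1.418}$, condition (7) holds for large $s$. In a single step from a state satisfying (17), formula (15) gives $|b_t|\le1$ for small $h$.

By (14), $g_t-g_0=-\theta h\sum_{0\le j<t}V_j+h(\nu_t-\nu_0)$. On $\mathcal G$ we have $|\nu_t-\nu_0|\le\alpha m|\nu_0|+\sqrt m\log s$. Therefore
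$$|g_t-g_0|\lesssim h^2m^2+\ell h^{3/2}m+h\sqrt m\log s=o(hs).$$
The sum $\sum_{t\le m}w_{t-1}$ telescopes to $O(s^2)$, so
$$\frac1m\Big|g_0\sum_{t\le m}w_{t-1}\Big|\lesssim\frac{\ell\sqrt h\,s}{\log^2s}=o(1+hs^2).$$
For the last equality, use $\ell\sqrt h\,s\to0$ if $s\le h^{-1/4}$, and $\ell/\log^2s\to0$ otherwise.

By (15) and Lemma 6, $W/m=\frac23\theta H_0+o(1+hH_0)$ on $\mathcal G$. The right side of (10) is thus
$$\frac{\sigma^2}{3}\Big(1-\kappa+\frac{H_0\psi''(H_0)}{\psi'(H_0)}\Big)+\frac23\theta H_0+o(1+hH_0).\tag{18}$$

We will use levels $N\le h^{-1.4}$, and we also let $\rho$ stop at any checkpoint where (17) fails. On $\mathcal E$ this never happens. Indeed, there $|\xi_t|\le2\ell$, so (F1) gives $H_t\le h^{-1.41}$ up to time $\rho$. Then (16) gives (17).

**Step 3: proof of (a).** Choose $r<\kappa$ and $\varepsilon>0$ with $(1-\varepsilon)r>\tau$. Let $\psi(H)=H^r$ and $N=h^{-1+\varepsilon}$. For large $H_*$ and small $h$, (18) is negative on $[H_*,N]$. So $\mathbb EH_\rho^r\lesssim T$ and $\mathbb P(H_\rho\ge N)\to0$.

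On $\mathcal E\cap\{H_\rho<N\}$ we have $\rho\ge T$, and (F1) gives $\max_{t\le T}|p_t|\le1/(2h)$. Now (16) proves (a).

**Step 4: escape when $\tau>\kappa$.** Choose $r\in(\bar\kappa,\tau)$ and set
$$N=h^{-1.4},\qquad N_1=2r\sigma^2/h,\qquad\psi(H)=N_1^r\log\big(1+(H/N_1)^r\big).$$
This $\psi$ satisfies the hypothesis of Lemma 8 uniformly in $h$. With $z=(H/N_1)^r$,
$$\psi'=\frac{rH^{r-1}}{1+z},\qquad\frac{H\psi''}{\psi'}=r-1-\frac{rz}{1+z}\ge r-1-\frac{hH}{2\sigma^2}.$$
Since $\theta\ge4h/5$, (18) is at least $c(1+hH_0)$. Checking $H\le N_1$ and $H\ge N_1$ separately gives $\psi'(H)(1+hH)\ge c$. By (F3) and (F1),
$$\mathbb E\rho\lesssim\mathbb E\Phi(H_\rho)\lesssim h^{-r}\log(1/h)=o(T).$$
So with probability tending to one, $\rho\le T/8$, $h^{-1.4}\le H_\rho\le h^{-1.41}$, and (17) holds at time $\rho$.

Call time $i$ an *upward launch* if
$$w_i\ge h^{-0.7},\qquad P_i\ge K,\qquad\theta V_i\le2.$$
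A *downward launch* is defined by reversing the signs of $w$, $P$ and $V$. The *speed* of a launch is $|w_i|$.

In the block starting at $\rho$, Step 2 gives $\theta|V|=o(1)$. By Lemma 6, on $\mathcal G$ the step after its first crossing is a launch. Thus a launch occurs before $T/4$ with probability tending to one.

**Step 5: each launch produces a faster one.** The rest of the proof of (b) is deterministic on $\mathcal E$. Relabel an upward launch as time $0$. Let $J+1$ be the first time with $P<K$, and suppose it falls within the horizon. We call steps $1,\dots,J$ a *run*; on them $q=1$. Put $\bar J=\min\{J,1/\alpha\}$ and $\Gamma=3+h\bar J$. We claim that
$$w_0\le2\Gamma J,\qquad\text{and time }J+2\text{ is a downward launch of speed at least }w_0+ch\bar J^2.\tag{19}$$

By (6) and (15),
$$w_t-w_{t-1}=-q_t-\theta V_{t-1}+\nu_t-\nu_{t-1}.\tag{20}$$
Since $V_t\le V_0^++\min\{t,1/\alpha\}$, we get $w_t\ge w_0-\Gamma t-\ell\sqrt t$ for $t\le J+1$. On the other hand, $P_{J+1}<P_J$ implies $w_{J+1}\le\lambda(\Gamma+\ell)$. As $w_0\ge h^{-0.7}$, these bounds force $\bar J\ge h^{-0.69}$ and $w_0\le2\Gamma J$.

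They also give $w_0-w_J\le C\Gamma J$ and $P_J<K+P_J-P_{J+1}\le C\Gamma J$. Hence
$$\sum_{t=1}^J\frac{w_t+w_{t-1}}2=P_J-P_0+(\lambda-\tfrac12)(w_0-w_J)\le C\Gamma J.\tag{21}$$

Let $\tilde w_t=w_t-(\nu_t-\nu_0)$, so that $|\tilde w_t-w_t|\le\ell\sqrt{\bar J}$ on the run. By (20) and (14), its second difference at $t\in[1,J-1]$ is $-\theta(1-\alpha V_0)(1-\alpha)^{t-1}$. Here $1-\alpha V_0\ge1-2\alpha/\theta\ge1/2$, so $\tilde w$ is concave. The discrete trapezoid formula gives
$$\sum_{t=1}^J\frac{\tilde w_t+\tilde w_{t-1}}2-\frac J2(\tilde w_0+\tilde w_J)=\frac{\theta(1-\alpha V_0)}2\sum_{t=1}^{J-1}t(J-t)(1-\alpha)^{t-1}\ge chJ\bar J^2,$$
where we kept only the terms with $t\le\bar J/2$.

Because $\bar J\ge h^{-0.69}$, we have $\Gamma+\ell\sqrt{\bar J}=o(h\bar J^2)$. Comparing with (21) yields
$$w_J\le-w_0-ch\bar J^2 .$$

In particular $\tilde w_J<\tilde w_0$. By concavity the last increment of $\tilde w$ is negative, which means $\theta V_{J-1}>-1$. By (14), $\theta V_t\ge-2$ for $J-1\le t\le J+2$. So by (20), each of the next two steps raises $w$ by at most $3+\ell$. Thus $w_{J+2}\le-w_0-ch\bar J^2$ and $P_{J+2}\le K+w_{J+2}+\lambda(3+\ell)\le-K$. This proves (19).

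**Step 6: proof of (b).** After the first launch, time is divided into runs separated by two steps, and the launch speeds increase. Let $k=\lceil1/\alpha\rceil$, and call a run *short* if $J\le4k$.

Consider the short runs with $J\in[A,2A)$. By (19), each starts at speed $O(A+hA^2)$ and raises the speed by at least $chA^2$. There are therefore $O(1+1/(hA))$ of them, with total duration $O(A+1/h)=O(1/\alpha)$. Summing over dyadic $A$, all short runs last $O(\alpha^{-1}\log T)=o(T)$ steps.

Cut the last run at time $T$. At least $T/2$ steps then lie in runs longer than $4k$. On such a run, (1) gives $x_t=A_1+A_2(1-\alpha)^t\mp\gamma t$ for some $A_1,A_2$. With $\zeta=(1-\alpha)^k\le1/e$,
$$|x_{t+2k}-(1+\zeta)x_{t+k}+\zeta x_t|=\gamma k(1-\zeta).$$
So $x_t^2$ has average at least $c(\gamma/\alpha)^2$ over any $3k$ consecutive steps of the run. Disjoint windows of this length cover at least half of the run. Multiplying by $L^2$ proves (b).

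**Step 7: proof of (c).** Take $B=C\log T$ with $C$ large. With probability tending to one, $\mathcal E$ holds and
$$\Big|\sum_{i<k\le j}\xi_k\Big|\le\frac{j-i}4+\frac B2\qquad(0\le i<j\le T).$$
Equations (14)–(16) hold for every rule, and they give $a_t-\xi_t=hw_{t-1}-g_{t-1}$.

For SqrtCompensation, suppose that $|p_j|\le144B^2$ for $j<t$. Then (16) gives $|a_j-\xi_j|\le1/2$ for $j\le t$ when $h$ is small. So (12) holds, and Lemma 9 gives $|p_t|\le144B^2$. Induction and (16) prove the stated bound.

For Single Compensation, suppose that $|e_j|\le B$ for $j<t$. Then $|w_j|\le|e_j|+\alpha|p_{j-1}|\le2B$, and the equalities in (16) give $|U_j-U^\circ_j|\le2B$ for $j\le t$. Again $|a_j-\xi_j|\le1/2$. Argue as in (13), with $B$ in place of $B_k$, from the last time with $q\ne1$. This gives $e_t\le K_0+1+B/2\le B$, and symmetrically $e_t\ge-B$. Hence $L|x_t-x_t^\circ|\le2\alpha B$ for all $t\le T$. ∎

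## D Proof of Corollaries

### D.1 Proof of Corollary 4

Here $\tau=3$ and $\lambda=1$, so $\tau<\kappa$ is equivalent to $\sigma^2<6/7$. In cases (a) and (c) of Theorem 3, the average squared gradient is at most twice that of the uncompressed run plus $o(\alpha)$. This is $O(\alpha)=O(T^{-2/3})$ in probability. In case (b), $(h/\alpha)^2\asymp T^{2/3}$. ∎

### D.2 Proof of Corollary 5

Let $a_t$, $u_t$ and $p_t$ denote averages over workers. Theorem 2(a), applied to each worker and coordinate, gives $\mathbb E\|p_t\|^2\le Cd$. Put $\Sigma=d\varsigma^2/n$, and let $G$ be the left side of the claimed bound.

The sequence $z_t=\hat x_t-\gamma\frac{1-\alpha}\alpha u_{t-1}$ satisfies $z_1=x_1$ and $z_{t+1}=z_t-\gamma a_t$. Smoothness and the inequality $2\langle y,y'\rangle\ge\|y'\|^2-\|y-y'\|^2$ give
$$G\le\frac{2(f(x_1)-f^*)}{\gamma T}+\gamma L(G+\Sigma)+\frac{L^2}T\sum_{t=1}^T\mathbb E\|x_t-z_t\|^2 .$$
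Splitting $u_t$ into its gradient and noise parts gives $\frac1T\sum_t\mathbb E\|u_t\|^2\le2G+2\alpha\Sigma$. By (3), the last term above is at most
$$CL^2\gamma^2\alpha^2d+4(\gamma L/\alpha)^2(G+\alpha\Sigma).$$
Since $\gamma L\le\alpha/4$, the terms in $G$ on the right total at most $G/2$, and the terms in $\Sigma$ total at most $2\gamma L\Sigma$. Rearranging proves the claim. ∎
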